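# Confidence-Rated Prediction Is Universal: Agnostic Active Learning in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interaction agnostic active learning requires. Zhang and Chaudhuri showed that a good confidence-rated predictor yields a good active learner. We prove a converse, and use it to put every agnostic active learner into a normal form.

Fix any hypothesis class and any marginal distribution. Suppose that some algorithm, however adaptive, always reaches expected error $C\nu+\epsilon$ with $K$ label queries, where $\nu$ is the best error in the class. Then an explicit algorithm built from confidence-rated predictors reaches error $(1+\kappa)C\nu+O(C\epsilon)$ in $O(C\log\frac1{\kappa\epsilon})$ rounds, with $\tilde O((C/\kappa)^3K^2)$ labels. For constant $C$ and $\kappa$, both bounds are essentially optimal. With fewer rounds the number of labels can grow exponentially, and the squaring can be unavoidable even with $K/\mathrm{polylog}\,K$ rounds.

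## 1 Introduction

An active learner saves labels by letting earlier answers guide later queries. This has a cost of its own, since annotators usually work in batches and each round of interaction takes time. We ask how many rounds are needed to obtain the label savings that a problem permits. We work in the agnostic setting, where the labels are arbitrary and the learner competes with the best hypothesis in a class $\mathcal H$.

Earlier general algorithms give up one of the two goals. Zhang and Chaudhuri [ZC14] use $O(\log\frac1\epsilon)$ epochs, and in each they query where a confidence-rated predictor abstains. Their label bound improves on disagreement-based learning, but it can be exponentially larger than the optimum. Price and Zhou [PZ23] come within a factor $\log|\mathcal H|$ of the optimal number of labels. However, they choose each query after seeing the previous answer, and they lose a large constant factor in the error.

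Without noise, this conflict cannot be resolved. A label may reveal where the next informative example lies, and a long chain of such pointers must be followed one step at a time. The question is whether such chains can also help a learner that must tolerate noise.

We show that they cannot, beyond logarithmic length or a polynomial saving. The proof has two parts. The first is a converse to the reduction of [ZC14]: whenever a label-efficient agnostic learner exists, so does a confidence-rated predictor that abstains rarely and beats every non-abstaining predictor by a constant factor. The second part boosts this weak predictor. Each round learns its abstention region separately and credits the error saved there to later rounds. The credit preserves the approximation factor of the original learner up to $1+\kappa$, even when that factor is close to one.

Matching lower bounds give the following picture for a problem that can be solved sequentially with $K$ labels and error $O(\nu+\epsilon)$.

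| Rounds allowed | Labels needed in the worst case |
|---|---|
| below a constant times $\log\frac1\epsilon$ | $\epsilon^{-\Omega(1)}$, even when $K=O(\log^2\frac1\epsilon)$ |
| from $O(\log\frac1\epsilon)$ up to $K/\mathrm{polylog}\,K$ | $\tilde\Theta(K^2)$ |
| $K$ | $K$ |

## 2 Algorithm

### 2.1 The Setting

Examples lie in a space $\mathcal X$ with marginal $D_{\mathcal X}$, and labels lie in $\{0,1\}$. For a function on $\mathcal X$, $\mathbb E$ denotes its mean under $D_{\mathcal X}$. A *label function* is a measurable $f:\mathcal X\to[0,1]$. A query at $x$ returns an independent label with mean $f(x)$.

A *classifier* is a measurable $p:\mathcal X\to[0,1]$, which predicts $1$ with probability $p(x)$. Hypotheses in $\mathcal H$ are $\{0,1\}$-valued. We write
$$\ell(p,f)=p(1-f)+(1-p)f,\qquad \mathrm{err}_f(p)=\mathbb E\,\ell(p,f),\qquad \rho(p,p')=\mathbb E|p-p'|,$$
and $\nu^*=\inf_{h\in\mathcal H}\mathrm{err}_f(h)$. We drop the subscript $f$ when it is clear. Note that
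$$|\mathrm{err}(p)-\mathrm{err}(p')|\le\rho(p,p')\le\mathrm{err}(p)+\mathrm{err}(p').$$

As in [PZ23], a learner knows $\mathcal H$ and $D_{\mathcal X}$, may be randomized, and may query any point. It uses $R$ *rounds* if its queries form $R$ batches, each chosen from the answers to earlier batches. It is *proper* if its output always lies in $\mathcal H$.

**Definition 1.** Let $C\ge1$, $K\ge1$ and $0<\epsilon\le1/16$. A *$(C,\epsilon)$-learner with $K$ labels* makes at most $K$ queries and, for every label function, has expected error at most $C\nu^*+\epsilon$.

Constant $C$ is the usual guarantee of margin-based methods [ABL14]. The choice $C=1+\epsilon/\nu$ gives excess error $2\epsilon$ whenever $\nu^*\le\nu$. In both cases the definition constrains the learner at every noise level.

A *confidence-rated predictor* is a triple $P=(\xi,\zeta,\gamma)$ of nonnegative functions with sum one. They are the probabilities of predicting $1$, predicting $0$, and abstaining. Its disagreement with a hypothesis is $\mathrm{dis}(P,h)=\mathbb E[\xi(1-h)+\zeta h]$. The linear program of [ZC14] computes
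$$\Phi(V,\eta)=\min\{\mathbb E\gamma:\ \mathrm{dis}(P,h)\le\eta\text{ for all }h\in V\}.$$
The best guarantee available without abstention is $\mathrm{rad}(V)=\min_p\max_{h\in V}\rho(p,h)$. We measure how much abstention is needed to improve on it slightly.

**Definition 2.** For $0<\beta\le1/2$ and $0<\tau<1$, the *abstention coefficient* is
$$\varphi_\beta(\tau)=\sup\Big\{\frac{\Phi(V,(1-\beta)r)}{r}:\ r\ge\tau,\ V\subseteq\mathcal H\text{ finite},\ \mathrm{rad}(V)\le r\Big\}.$$

Our algorithm works with a finite subclass $\mathcal N\subseteq\mathcal H$, usually a cover. The label patterns of $\mathcal N$ divide $\mathcal X$ into finitely many cells, and every function that the algorithm computes is constant on cells. Each optimization is therefore a linear program of size polynomial in $|\mathcal N|$ and the number of cells. We make no further claim about running time.

### 2.2 Main Algorithm

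The algorithm first locates the best hypothesis roughly. It then refines this estimate at every possible distance scale, and finally selects among the results. It needs the parameters $C,K,\epsilon$ of the learner it competes with, but not that learner itself.

**Algorithm 1: Outline.** Inputs: $\mathcal N$, $C$, $K$, $\epsilon$, slack $\kappa\in(0,1]$, confidence $\delta$.

1. Set $\alpha=\kappa/3000$, and let $h_1=\textsf{Localize}(\frac1{4C+4},4\epsilon)$.
2. For $r=16\epsilon,32\epsilon,\dots$, up to the first value that is at least $2$, run $\textsf{Refine}(\{h\in\mathcal N:\rho(h,h_1)\le r/2\},r)$. These $J=O(\log\frac1\epsilon)$ calls run in parallel.
3. Apply $\textsf{Select}$ to the $J$ resulting classifiers.

All components share a confidence parameter $L\ge1$, fixed in Appendix C.

**Label Query.** For a weight $\gamma:\mathcal X\to[0,1]$, the procedure $\textsf{Estimate}(\gamma,a,\sigma)$ estimates $e(h)=\mathbb E[\gamma\,\ell(h,f)]$ in one round. It sets $n=3L/(a\sigma)$ and queries $\lfloor n\,\mathbb E\gamma\rfloor$ points drawn from $D_{\mathcal X}$ reweighted by $\gamma$. The estimate $\hat e(h)$ is $\mathbb E\gamma$ times the empirical error of $h$, or $0$ if the sample is empty.

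**Lemma 1.** *Let $0<a\le1$. With probability at least $1-2|\mathcal N|e^{-L}$, we have $|\hat e(h)-e(h)|\le a\,e(h)+\sigma$ for all $h\in\mathcal N$.*

In that event we say that the call *succeeds*.

**Candidate Sets.** The first component is the reduction of [ZC14] with a different measure of progress. It tracks the radius of the candidate set around an arbitrary classifier, which allows a very weak predictor to make progress.

**Algorithm 2: $\textsf{Localize}(\beta,\tau)$.**

1. Set $V_0=\mathcal N$, $r_k=(1-\beta/2)^k$ and $\sigma_k=\beta r_k/16$.
2. For $k=0,1,\dots$, while $r_k\ge\tau$, $V_k\neq\emptyset$ and $\mathrm{rad}(V_k)\le r_k$:
   - Find a predictor $P_k=(\xi_k,\zeta_k,\gamma_k)$ attaining $\Phi(V_k,(1-\beta)r_k)$.
   - Call $\textsf{Estimate}(\gamma_k,\frac12,\sigma_k)$, and set $V_{k+1}=\{h\in V_k:\hat e(h)\le3\sigma_k\}$.
3. Return any member of the last nonempty $V_k$.

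**Lemma 2.** *Algorithm 2 uses at most $k_0=1+\lfloor\frac2\beta\ln\frac1\tau\rfloor$ rounds and $96k_0L\varphi_\beta(\tau)/\beta$ labels. If all its calls succeed, its output $h_1$ satisfies*
$$\rho(h_1,h)\le\max\{32\,\mathrm{err}(h)/\beta,\ 2\tau\}\quad\text{for all }h\in\mathcal N.$$

**Refinement.** Localization loses a constant factor in the error, which the second component recovers. It maintains a weight $s_t$ for the part of $\mathcal X$ where the final prediction is still open. It also maintains an *allowance* $o_t(h)$, which records how far its error bound on the settled part lies below $C$ times that of $h$.

**Algorithm 3: $\textsf{Refine}(V,r)$.**

1. Set $t_0=\lceil(C+1)\ln\frac3\alpha\rceil$, $\lambda=\frac{\alpha}{3K}$, $\sigma=\frac{\alpha r}{3Ct_0}$, $s_1\equiv1$ and $o_1\equiv0$.
2. For $t=1,\dots,t_0$:
   - Solve program (1) below with inputs $V,s_t,o_t,\lambda$, obtaining $P_t=(\xi_t,\zeta_t,\gamma_t)$ and $z_t$.
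   - Call $\textsf{Estimate}(\gamma_t,\alpha,\sigma)$, and set $\bar e_t=(\hat e+\sigma)/(1-\alpha)$.
   - Let $\mathcal G_t$ be the set of label functions $g$ with $\mathbb E[\gamma_t\ell(h,g)]\le\bar e_t(h)$ for all $h\in V$. If it is empty, return any classifier.
   - Find $p_t$ attaining $b_t=\min_p\max_{g\in\mathcal G_t}\mathbb E[\gamma_t\ell(p,g)]$.
   - Set $s_{t+1}=s_t-\gamma_t$ and $o_{t+1}=o_t+C\bar e_t-b_t$.
3. Return $p=\xi_{t_0}+\sum_t\gamma_tp_t$.

**Lemma 3.** *Suppose $\mathcal H$ has a $(C,\epsilon)$-learner with $K$ labels, and $\mathrm{diam}(V)\le r$. Algorithm 3 uses at most $t_0$ rounds and $27Ct_0^2KL/\alpha^3$ labels. If all its calls succeed, then*
$$\mathrm{err}(p)\le(1+3\alpha)C\,\mathrm{err}(h)+2\alpha r+\epsilon\quad\text{for all }h\in V.$$

**Selection.** For each pair with $\rho(p,p')>\alpha\epsilon$, $\textsf{Select}$ queries $\lceil2L/\alpha^2\rceil$ points drawn from $D_{\mathcal X}$ reweighted by $|p-p'|$. The *score* of $p$ against $p'$ is the sample mean of $\mathrm{sign}(p(x)-p'(x))(1-2y)$. Closer pairs get score $0$. It returns a candidate whose scores are all at most $\alpha$, or any candidate if there is none.

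**Lemma 4.** *With probability at least $1-2J^2e^{-L}$, the selected classifier has error at most $\frac{1+2\alpha}{1-2\alpha}\mathrm{err}(p^*)+\alpha\epsilon$, where $p^*$ is the best candidate.*

### 2.3 Confidence-Rated Predictor

The predictor in Algorithm 3 extends that of [ZC14]. It acts only on the open part $s$, gives each hypothesis its own allowance, and pays a price $\lambda$ for abstention:
$$\begin{aligned}\min\ \ &z+\lambda\,\mathbb E\gamma\\ \text{subject to}\ \ &\xi+\zeta+\gamma=s,\qquad \xi,\zeta,\gamma\ge0,\qquad z\in\mathbb R,\\ &\mathrm{dis}(P,h)\le o(h)+z\quad\text{for all }h\in V.\end{aligned}\tag{1}$$

For a distribution $\pi$ on $V$, let $u_\pi(x)=\min\{\pi(h(x)=0),\pi(h(x)=1)\}$ be the probability of the minority label.

**Lemma 5.** *The value of (1) is $\max_\pi\big(\mathbb E[s\min(u_\pi,\lambda)]-\mathbb E_{h\sim\pi}o(h)\big)$.*

The next lemma carries the converse. It says that if any good learner exists, then the uncertainty of $\pi$ cannot all be spread thinly.

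**Lemma 6.** *Suppose $\mathcal H$ has a $(C,\epsilon)$-learner with $K$ labels, and $0<\lambda\le\frac1{3K}$. Let $\pi$ be a distribution on a finite $V\subseteq\mathcal H$, and let $s,g:\mathcal X\to[0,1]$. Put*
$$e=\mathbb E_{h\sim\pi}\mathbb E[(1-s)\ell(h,g)],\qquad b=\mathbb E[(1-s)\min(g,1-g)].$$
*Then*
$$(C+1)\,\mathbb E[s\min(u_\pi,\lambda)]\le C\,\mathbb E[su_\pi]+Ce-b+\epsilon+2K\lambda\,\mathrm{diam}(V).$$

## 3 Performance Guarantees

We begin with the equivalence between the two problems. The notation $\tilde O$ hides factors polylogarithmic in $C$ and in the reciprocals of $\beta,\kappa,\tau,\epsilon,\delta$.

**Theorem 1 (Equivalence).**

1. *If $\mathcal H$ has a $(C,\epsilon)$-learner with $K$ labels, then $\varphi_{1/(4C+4)}(4\epsilon)\le8K$, and $\mathcal H$ has a $4\epsilon$-cover of size at most $2^{K+1}$.*
2. *Conversely, given a $\tau$-cover $\mathcal N$, Algorithm 2 finds a hypothesis of error at most $(1+32/\beta)(\nu^*+\tau)$ with probability $1-\delta$, using $\tilde O(\beta^{-2}\varphi_\beta(\tau)\log(2|\mathcal N|))$ labels.*

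Thus the abstention coefficient and the metric entropy determine the label complexity of constant-factor agnostic learning, up to squaring, logarithms, and constants in the accuracy. Our main result also preserves the approximation factor.

**Theorem 2 (Few rounds suffice).** *Suppose $\mathcal H$ has a $(C,\epsilon)$-learner with $K$ labels. For any finite $\mathcal N\subseteq\mathcal H$, Algorithm 1 uses $O(C\log\frac1{\kappa\epsilon})$ rounds and $\tilde O((C/\kappa)^3K\log(2|\mathcal N|))$ labels. With probability $1-\delta$, its error is at most*
$$(1+\kappa)\Big(C\min_{h\in\mathcal N}\mathrm{err}(h)+\epsilon\Big).$$
*In particular, with the cover from Theorem 1, it uses $\tilde O((C/\kappa)^3K^2)$ labels and has error at most $(1+\kappa)(C\nu^*+(4C+1)\epsilon)$. In that case all its queries can be taken from an i.i.d. unlabelled stream of expected length $\tilde O((C/\kappa)^3K/\epsilon)$.*

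The theorem makes no assumption on the VC dimension. It remains meaningful near $C=1$. If $C=1+\kappa$ and two hypotheses are at distance at least $\epsilon/\kappa$, the biased-coin argument of [K06] gives $K=\Omega(\kappa^{-2})$. The label bound is then $\tilde O(K^{7/2})$.

**Comparison.** Write $B(h,r)$ for the ball of radius $r$ around $h$ in $\mathcal H$. At low noise, the bounds of [ZC14] are governed by $\Phi(B(h^*,r),r/256)/r$, where $h^*$ is the best hypothesis. A set of radius $r$ lies within $2r$ of each of its members, so $\varphi_\beta$ is at most twice the supremum of that ratio over $h^*$ and $r$. The ratio itself is not a lower bound: Appendix D gives a class where it is $\Omega(N)$ although $O(\log\frac N\epsilon)$ labels suffice.

Theorem 2 also limits the value of membership queries, since the given learner may query anywhere while ours labels only sampled points. For general halfspaces under the Gaussian, [DKM24] give an agnostic learner with $\tilde O(d+1/\epsilon)$ membership queries. They also show that pools of polynomial size require $\tilde\Omega(d/\epsilon)$ labels. By Theorem 2, no class and known marginal has a gap beyond quadratic, up to logarithms and constants in the accuracy.

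### 3.1 Lower Bounds on Rounds and Labels

The next two bounds apply even to few-round learners that are only required to work in the realizable case, where $f\in\mathcal H$.

**Theorem 3.** *Let $17\le C\le\epsilon^{-1/10}$. There are $\mathcal H$ and $D_{\mathcal X}$ that admit a proper $(C,\epsilon)$-learner with $O(C\log^2\frac1\epsilon)$ labels, for which the following holds. Any learner with at most $\frac{C-1}{80}\ln\frac1\epsilon$ rounds and expected error at most $\sqrt\epsilon$ in the realizable case needs at least $\epsilon^{-1/10}/2$ labels.*

So the product $C\log\frac1\epsilon$ in Theorem 2 is necessary. Taking $C$ large also shows that the theorem has no analogue for learners that work only without noise.

**Theorem 4.** *For every large prime $q$, there are $\mathcal H$ and $D_{\mathcal X}$ that admit a proper $(81,q^{-2})$-learner with $O(q\log^2q)$ labels, for which the following holds. Any learner with at most $q/400$ rounds and expected error at most $\frac1{16q}$ in the realizable case needs more than $q^2/200$ labels.*

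### 3.2 Case Study: Proper Learning

Algorithm 2 is proper, whereas Algorithm 1 combines different classifiers on different regions. For $C$ close to one, leaving the class is unavoidable.

**Theorem 5.** *For every large $T$ and every $1\le n\le T$, there are $\mathcal H$, $D_{\mathcal X}$ and $\epsilon$, with $\log\frac1\epsilon=O(n+\log T)$, such that:*

1. *There is a proper $(1+\frac1{100T},\epsilon)$-learner with $T^{O(1)}$ labels.*
2. *Every proper $(1+\frac1{10T},10\epsilon)$-learner with at most $(T-2)/n$ rounds needs at least $2^n/3$ labels.*

For $n\approx T^{1/3}$, Theorem 2 attains the accuracy in part 2 with $T^{O(1)}$ labels and $O(T^{1/3})$ rounds. A proper learner needs $2^{\Omega(T^{1/3})}$ labels even with order $T^{2/3}$ rounds.

## 4 Related Work

The reduction from agnostic active learning to confidence-rated prediction is due to [ZC14]. El-Yaniv and Wiener [EW12] and Gelbhart and El-Yaniv [GE19] relate selective classification with no tolerated disagreement to disagreement-based learners. Their results concern particular algorithms, whereas Theorem 1 starts from an arbitrary one. Repeated use of an error-free abstaining predictor also underlies learning with comparison queries [KLMZ17].

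The closest work is that of Price and Zhou [PZ23], which builds on Dasgupta's splitting approach [D05]. They compete with the optimal learner for a given class and marginal, when $\epsilon$ exceeds a large multiple of the noise level. Their benchmark concerns one noise level, while ours must tolerate all levels. The adversary in Lemma 6, which moves uncertain labels toward the majority, is adapted from theirs. The duality with confidence-rated prediction, the allowances, and the bounds on rounds are new here.

Experimental design gives algorithms with few epochs for linear bandits [FJJR19] and for classification [KZJJ21]. As [PZ23] note, the latter is not always competitive with the best learner. Hanneke [H25] determines the first-order distribution-free query complexity, also with an improper learner that treats regions separately. Sharma [S26] studies when pools can replace membership queries for noiseless halfspaces. In property testing, each additional round can help greatly [CG18].

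Several of our tools are standard. Priced abstention goes back to Chow [C70], and Kalai and Kanade [KK21] minimize it in the worst case over a version space. The rule defining $p_t$ is the minimax aggregation of Balsubramani and Freund [BF15]. The cover bound follows Kulkarni, Mitter and Tsitsiklis [KMT93]. The lower bounds use pointer chasing [PS84], and Theorem 4 combines it with self-correction of linear functions [BLR93].

## References

[ABL14] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. STOC 2014.

[BF15] A. Balsubramani, Y. Freund. Optimally combining classifiers using unlabeled data. COLT 2015.

[BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.

[C70] C. K. Chow. On optimum recognition error and reject tradeoff. IEEE Trans. Inf. Theory, 1970.

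[CG18] C. Canonne, T. Gur. An adaptivity hierarchy theorem for property testing. Computational Complexity, 2018.

[D05] S. Dasgupta. Coarse sample complexity bounds for active learning. NIPS 2005.

[DKM24] I. Diakonikolas, D. Kane, M. Ma. Active learning of general halfspaces: label queries vs membership queries. NeurIPS 2024.

[EW12] R. El-Yaniv, Y. Wiener. Active learning via perfect selective classification. JMLR, 2012.

[FJJR19] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS 2019.

[GE19] R. Gelbhart, R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. JMLR, 2019.

[H25] S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS 2025.

[K06] M. Kääriäinen. Active learning in the non-realizable case. ALT 2006.

[KK21] A. Kalai, V. Kanade. Towards optimally abstaining from prediction with OOD test examples. NeurIPS 2021.

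[KLMZ17] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS 2017.

[KMT93] S. Kulkarni, S. Mitter, J. Tsitsiklis. Active learning using arbitrary binary valued queries. Machine Learning, 1993.

[KZJJ21] J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. ICML 2021.

[PS84] C. Papadimitriou, M. Sipser. Communication complexity. JCSS, 1984.

[PZ23] E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS 2023.

[S26] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[ZC14] C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. NIPS 2014.

## Appendix A. Proofs of Concentration Lemmas

**Proof of Lemma 1.** Let $m=\lfloor n\mathbb E\gamma\rfloor$. If $m=0$, then $e(h)\le\mathbb E\gamma<1/n\le\sigma$. Otherwise $\hat e(h)$ is a sum of $m$ independent terms in $[0,w]$, where $w=\mathbb E\gamma/m\le2/n$. Its mean is $e(h)$ and its variance is at most $we(h)$. By Bernstein's inequality, with probability $1-2e^{-L}$,
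$$|\hat e(h)-e(h)|\le\sqrt{2we(h)L}+\tfrac23wL\le a\,e(h)+\frac{7wL}{6a}\le a\,e(h)+\sigma .$$
Take a union bound over $\mathcal N$. ∎

**Proof of Lemma 4.** For a sampled pair, the expected score is $(\mathrm{err}(p)-\mathrm{err}(p'))/\rho(p,p')$. By Hoeffding's inequality, with the stated probability all such scores are within $\alpha$ of their means. Then $p^*$ qualifies. Any qualifying $p$ either has $\rho(p,p^*)\le\alpha\epsilon$, or satisfies
$$\mathrm{err}(p)-\mathrm{err}(p^*)\le2\alpha\rho(p,p^*)\le2\alpha(\mathrm{err}(p)+\mathrm{err}(p^*)).$$
Both cases give the claim. ∎

## Appendix B. Remaining Proofs from Section 2

**Proof of Lemma 2.** The number of $k$ with $r_k\ge\tau$ is at most $k_0$. In each round that is executed, $\mathbb E\gamma_k\le\varphi_\beta(\tau)r_k$ and $n=96L/(\beta r_k)$. This gives the label bound.

Suppose all calls succeed. Every $h\in V_{k+1}$ has $e(h)\le2(\hat e(h)+\sigma_k)\le\beta r_k/2$. The classifier $p=\xi_k+\gamma_kf$ therefore satisfies
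$$\rho(p,h)=\mathrm{dis}(P_k,h)+e(h)\le(1-\beta)r_k+\beta r_k/2=r_{k+1}.$$
Hence the radius condition never stops the loop.

Fix $h\in\mathcal N$, and let $V_k$ be the last set that contains it. The output lies in $V_k$, so it is within $2r_k$ of $h$. If $r_k<\tau$ we are done. Otherwise round $k$ removed $h$, so $\frac32\mathrm{err}(h)+\sigma_k\ge\hat e(h)>3\sigma_k$. This gives $r_k<16\,\mathrm{err}(h)/\beta$. ∎

**Proof of Lemma 5.** The value of (1) is
$$\min_P\max_\pi\ \mathbb E_{h\sim\pi}[\mathrm{dis}(P,h)-o(h)]+\lambda\mathbb E\gamma.$$
The objective is affine in each argument and both range over polytopes, so we may exchange the minimum and maximum. For fixed $\pi$, the three actions at $x$ cost $\pi(h(x)=0)$, $\pi(h(x)=1)$ and $\lambda$ per unit weight. The minimum puts all of $s(x)$ on the cheapest one. ∎

**Proof of Lemma 6.** Write $u=u_\pi$, and let $m(x)$ be the majority label under $\pi$. Put $w=\min(1,\lambda/u)$, with $w=1$ where $u=0$. Then $wu=\min(u,\lambda)$. Let $M=\mathbb E[swu]$. Since $|h-m|\le2\,\mathbb E_{h'\sim\pi}|h-h'|$ pointwise, every $h\in V$ has $\rho(h,m)\le2\,\mathrm{diam}(V)$.

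Draw $h\sim\pi$ and run the learner on
$$f_h=(1-s)g+s\big((1-w)m+wh\big).$$
We have $\mathbb E_h\mathrm{err}_{f_h}(h)=e+\mathbb E[su]-M$. So the learner's expected error is at most
$$C\big(e+\mathbb E[su]-M\big)+\epsilon.\tag{2}$$

For a lower bound, note that every classifier $p$ satisfies $\mathrm{err}_{f_h}(p)\ge b+Z_h(p)$, where
$$Z_h(p)=\mathbb E\big[s\big((1-w)|p-m|+w|p-h|\big)\big]\ge0.$$
Put $\Delta(p)=\mathbb E[s|p-m|]$. The identity $\mathbb E_h|p-h|=|p-m|+u(1-2|p-m|)$ and the triangle inequality give
$$\mathbb E_hZ_h(p)\ge M+(1-2\lambda)\Delta(p),\qquad Z_h(p)\le\Delta(p)+2\,\mathrm{diam}(V).\tag{3}$$

Now couple the run with a reference run that uses the same internal coins. A reference query at $x$ is answered from $g(x)$ with probability $1-s(x)$, and by $m(x)$ otherwise. Independently, the query is flagged with probability $w(x)$. The real run answers in the same way, except that a flagged query uses $h(x)$ in place of $m(x)$.

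The reference run does not depend on $h$ or on the flags. Given that run, the probability that some flagged query has $h(x)\ne m(x)$ is at most $K\lambda$. Outside this event both runs have the same output $p_0$. By (3), the conditional expected error of the real run is at least
$$b+M+(1-2\lambda-K\lambda)\Delta(p_0)-2K\lambda\,\mathrm{diam}(V)\ \ge\ b+M-2K\lambda\,\mathrm{diam}(V).$$
Comparing this with (2) proves the lemma. ∎

**Proof of Lemma 3.** *Labels.* Let $o_{\min}=\min_ho_t(h)$. Every feasible solution of (1) has $z\ge-o_{\min}$. Predicting with a fixed member of $V$ and never abstaining is feasible with $z=r-o_{\min}$. Hence $\lambda\mathbb E\gamma_t\le r$, and each round uses at most
$$\frac{3L}{\alpha\sigma}\cdot\frac r\lambda=\frac{27Ct_0KL}{\alpha^3}$$
labels.

*Estimates.* Suppose all calls succeed, and write $e_t(h)=\mathbb E[\gamma_t\ell(h,f)]$. Then
$$e_t(h)\le\bar e_t(h)\le(1+3\alpha)e_t(h)+3\sigma.\tag{4}$$
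So the average of $f$ over cells belongs to $\mathcal G_t$, and therefore $\mathbb E[\gamma_t\ell(p_t,f)]\le b_t$. Taking $p=h$ in the definition of $b_t$ gives $b_t\le\bar e_t(h)$, so $o_{t+1}\ge o_t$. By the minimax theorem, some $g_t\in\mathcal G_t$ has $\mathbb E[\gamma_t\min(g_t,1-g_t)]=b_t$.

*Contraction.* Set $z_0=r$. Fix $t$ and a distribution $\pi$ on $V$. Write $\bar o=\mathbb E_\pi o_t(h)$ and $M=\mathbb E[s_t\min(u_\pi,\lambda)]$. We first claim that
$$\mathbb E[s_tu_\pi]\le\bar o+z_{t-1}.\tag{5}$$
For $t=1$ this holds because $\mathbb Eu_\pi\le\mathrm{diam}(V)$. For $t>1$ we have $\xi_{t-1}+\zeta_{t-1}=s_t$. The left side is then at most $\mathbb E_\pi\mathrm{dis}(P_{t-1},h)\le\mathbb E_\pi o_{t-1}(h)+z_{t-1}$, and $o_{t-1}\le o_t$.

Apply Lemma 6 with $s=s_t$ and with $g$ defined by $(1-s_t)g=\sum_{j<t}\gamma_jg_j$. Since $\ell$ is affine in $g$, we have $e\le\mathbb E_\pi\sum_{j<t}\bar e_j(h)$. Since $\min(g,1-g)$ is concave, we have $b\ge\sum_{j<t}b_j$. Thus $Ce-b\le\bar o$. With $\epsilon'=\epsilon+2\alpha r/3$, the lemma and (5) give
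$$(C+1)(M-\bar o)\le C\big(\mathbb E[s_tu_\pi]-\bar o\big)+\epsilon'\le Cz_{t-1}+\epsilon'.$$
By Lemma 5, $z_t\le(Cz_{t-1}+\epsilon')/(C+1)$. Therefore
$$z_{t_0}\le\Big(\frac C{C+1}\Big)^{t_0}r+\epsilon'\le\alpha r+\epsilon.$$

*Error.* Fix $h\in V$. Let $e_{\rm open}=\mathbb E[s_{t_0+1}\ell(h,f)]$, so that $\mathrm{err}(h)=\sum_te_t(h)+e_{\rm open}$. On the open part, $P_{t_0}$ can err only if it disagrees with $h$ or $h$ errs. Hence
$$\begin{aligned}\mathrm{err}(p)&\le\sum_tb_t+\mathrm{dis}(P_{t_0},h)+e_{\rm open}\\&\le\sum_tb_t+o_{t_0+1}(h)+z_{t_0}+e_{\rm open}\\&=C\sum_t\bar e_t(h)+e_{\rm open}+z_{t_0}.\end{aligned}$$
The claim follows from (4), $C\ge1$ and $3Ct_0\sigma=\alpha r$. ∎

## Appendix C. Proofs of the Upper Bounds in Section 3

**Proof of Theorem 1.** (1) Let $V$ be finite with $\mathrm{rad}(V)\le r$, where $r\ge4\epsilon$. Then $\mathrm{diam}(V)\le2r$, and $\mathbb Eu_\pi\le r$ for every $\pi$ on $V$. Lemma 6 with $s\equiv1$ and $\lambda=\frac1{8K}$ gives
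$$\mathbb E\min(u_\pi,\lambda)\le\frac{C+3/4}{C+1}\,r=(1-\beta)r,\qquad\text{where }\beta=\frac1{4C+4}.$$
By Lemma 5, some predictor has $\max_h\mathrm{dis}(P,h)+\lambda\mathbb E\gamma\le(1-\beta)r$. Hence $\Phi(V,(1-\beta)r)\le8Kr$.

Next take any finite set of hypotheses with pairwise distances above $4\epsilon$, and let the target be a uniformly random member. By Markov's inequality, the learner's output is within $2\epsilon$ of the target with probability at least $1/2$. This remains true for some fixing of its coins. The learner then has at most $2^K$ outputs, each within $2\epsilon$ of at most one member. So the set has at most $2^{K+1}$ members, and a maximal such set is the required cover.

(2) Take $L=\ln(4|\mathcal N|k_0/\delta)$, and apply Lemmas 1 and 2 to the best hypothesis in $\mathcal N$, whose error is at most $\nu^*+\tau$. ∎

**Proof of Theorem 2.** Take $L=\ln\big(2|\mathcal N|(k_0+Jt_0+J^2)/\delta\big)$. With probability $1-\delta$, all calls succeed and the conclusion of Lemma 4 holds. The number of rounds is at most $k_0+t_0+1$. By Theorem 1 and Lemmas 2 and 3, the number of labels is
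$$O\big(Ck_0KL+JCt_0^2KL/\alpha^3+J^2L/\alpha^2\big).$$

Let $h$ be the best hypothesis in $\mathcal N$, and let $\nu$ be its error. By Lemma 2, $\rho(h_1,h)\le\max\{256C\nu,8\epsilon\}$. The least $r$ in the grid with $r/2\ge\rho(h_1,h)$ therefore satisfies $r\le1024C\nu+16\epsilon$. By Lemma 3, the corresponding classifier has error at most $(1+2051\alpha)(C\nu+\epsilon)$. By Lemma 4, the output has error at most $(1+3000\alpha)(C\nu+\epsilon)$. For the cover of Theorem 1, $\nu\le\nu^*+4\epsilon$ and $\log_2|\mathcal N|\le K+1$.

Finally, every query point can be obtained by rejection sampling from $D_{\mathcal X}$. A call to $\textsf{Estimate}$ inspects at most $n$ examples in expectation. A pair in $\textsf{Select}$ inspects at most $\lceil2L/\alpha^2\rceil/(\alpha\epsilon)$. Summing these gives the stream length. ∎

## Appendix D. Proofs of the Lower Bounds in Section 3

In each lower bound the target is uniformly random, so we may assume that the learner is deterministic.

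**Blocks.** A *block* for an alphabet of size $N$ is a copy of $\mathbb F_2^k$, where $2^k>N$, with uniformly spread mass. Each symbol is encoded by its own nonzero linear function on the block, and *blank* is the zero function. Any two of these words differ on half of the block.

To *read* a block, query $O(\log\frac N\delta)$ random points in it and return the word with the fewest mistakes. If some word has conditional error at most $1/8$ on the block, then every other word has conditional error at least $3/8$. In that case the read returns the former with probability $1-\delta$.

For the example in Section 3, take blocks $0,\dots,N$, each of mass $\mu=1/(N+1)$. Let $h_i$ write symbol $i$ in blocks $0$ and $i$, for $1\le i\le N$. The class has diameter at most $r=2\mu$, so reading block $0$ is a $(17,\epsilon)$-learner. A predictor with guarantee $r/256$ must abstain on mass at least $\mu/2-\mu/64$ in every other block. Hence $\Phi(B(h_i,r),r/256)/r\ge N/5$.

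### D.1 Proof of Theorem 3

Let $A=(C-1)/8\ge2$, $N=\lceil\epsilon^{-1/10}\rceil$ and $T=1+\lfloor\frac A{10}\ln\frac1\epsilon\rfloor$. There are $T$ layers of $N$ blocks. Each block of layer $t$ has mass $m_t=m_1(1-1/A)^{t-1}$, normalized so that the total is one. Then $m_1\ge1/(NA)$, and so $m_T\ge4\epsilon^{2/5}\ge16\sqrt\epsilon$.

For $b\in[N]^T$, set $b_0=1$. The hypothesis $h_b$ writes $b_t$ in block $b_{t-1}$ of layer $t$, and leaves all other blocks blank.

*Sequential learner.* Follow the pointers, reading each block with failure probability $\epsilon/T$ and replacing a blank by any symbol. This takes $O(C\log^2\frac1\epsilon)$ labels. Let $h_b$ be optimal. With probability $1-\epsilon$, every layer with $m_t\ge8\nu^*$ is read correctly. The remaining layers contribute at most $8A\nu^*$ to the distance from $h_b$. So the expected error is at most $C\nu^*+\epsilon$.

*Lower bound.* Distinct hypotheses are at distance at least $m_T/2$. By Markov's inequality, expected error $\sqrt\epsilon$ identifies $b$ with probability at least $3/4$.

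Consider a learner with $R\le T-1$ rounds and $Q$ labels. Simulate it by answering, in round $i$, truthfully in layers up to $i$ and with $0$ in deeper layers. The simulated queries of round $i$ depend only on $b_1,\dots,b_{i-1}$. Each deeper query therefore falls in a written block with probability $1/N$. So the simulation equals the real run except with probability $Q/N$.

The simulated output is independent of $b_T$. Hence $3/4\le(Q+1)/N$, and $Q\ge N/2$. ∎

### D.2 Proof of Theorem 4

Let $F=\mathbb F_q$ and $T=q$. For functions $G_t:F^{t-1}\to F$ chosen below and $b\in F^T$, define
$$\mathrm{loc}(b)=(0,b_1,\dots,b_{T-1}),\qquad\mathrm{con}(b)_t=b_t+G_t(b_1,\dots,b_{t-1}).$$
There is a *row* for each $a\in F^T$, consisting of $q$ blocks indexed by $F$. All blocks have equal mass. In row $a$, the hypothesis $h_b$ writes the *content* $a\cdot\mathrm{con}(b)$ at the *location* $a\cdot\mathrm{loc}(b)$, and leaves the other blocks blank. The map $\mathrm{con}$ is a bijection, so distinct hypotheses have distance between $\frac1{4q}$ and $\frac1q$.

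**Sequential learner.** If $\nu^*\ge\frac1{80q}$, every hypothesis has error at most $81\nu^*$. So assume otherwise, and let $h_b$ be optimal. Call a row *good* if $h_b$ has conditional error at most $1/8$ on each of its blocks. At least $9/10$ of the rows are good.

Choose $m=O(\log q)$ random rows $x_1,\dots,x_m$ and read all their blocks. This gives the location and content of each good one. Let $e_t$ be the $t$-th unit vector, and set $b_0=0$. For $t=1,\dots,T$, the location of row $x_i+e_t$ is that of $x_i$ plus $b_{t-1}$. Read this block and subtract the content of $x_i$. If both rows are good, the result is $\mathrm{con}(b)_t$. A plurality vote over $i$ then gives $b_t$.

For each $t$, both rows are good with probability at least $4/5$, independently over $i$. By union bounds, $O(q\log^2q)$ labels recover $b$ with probability $1-q^{-2}$. The learner outputs the hypothesis it has decoded, or any hypothesis if decoding fails.

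**Choice of the functions.** Let $\omega=e^{2\pi i/q}$.

**Lemma 7.** *For large $q$ there are $G_1,\dots,G_T$ with the following property. Let $w\in F^T$ have last nonzero coordinate $t$. Let $A\subseteq F^T$ be an affine subspace whose projection to the first $t-1$ coordinates has dimension $n$. Then $|\mathbb E_{b\in A}\,\omega^{w\cdot\mathrm{con}(b)}|\le q^{2-n/2}$.*

*Proof.* Choose the functions at random, and condition on all of them except $G_t$. Grouping $b$ by its first $t-1$ coordinates expresses the mean as an average of $q^n$ independent, centered complex variables of modulus at most one. By Hoeffding's inequality, the bound fails with probability at most $4e^{-q^4/4}$. There are at most $q^{T(T+2)}$ pairs $(w,A)$, so a union bound applies. ∎

**Views.** Let $E_t=\mathrm{span}(e_1,\dots,e_t)$, with $E_t=F^T$ for $t\ge T$. A *view* $(s,W,\Omega)$ consists of an integer $0\le s\le T$, a subspace $W\supseteq E_s$, and a set $\Omega$ of the following form. For some $b^\circ$, it contains exactly those $b$ that agree with $b^\circ$ in the first $s$ coordinates and in the location and content of every row in $W$. The view is *sparse* if
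$$\dim(W\cap E_t)-s\le(t-s)/20\quad\text{for all }s<t\le T.$$

**Lemma 8.** *Let $(s,W,\Omega)$ be sparse and let $j\le k$. Suppose the rows $a_1,\dots,a_j$ are linearly independent modulo $W+E_{s+1+k}$. Then any prescribed locations for these rows are correct for at most a fraction $2q^{-j}$ of $\Omega$.*

*Proof.* Let $A$ be the affine space defined by the constraints of the view on coordinates and locations. Let $A'\subseteq A$ also satisfy the $j$ prescribed locations. The rows whose location is constant on $A$ form $U=W+E_{s+1}$. Those whose location is constant on $A'$ form $U'=U+\mathrm{span}(a_1,\dots,a_j)$. In particular $|A'|=q^{-j}|A|$.

By independence, $U'$ and $U$ have the same intersection with $E_{s+1+k}$. Hence for $s<t\le T$,
$$\dim(U'\cap E_t)-\dim(U\cap E_t)\le\min\{k,(t-s-1-k)_+\}\le(t-s)/2.$$

Choose a basis $w_1,\dots,w_D$ of $W$ modulo $E_s$ whose last nonzero coordinates are $s<t_1<\dots<t_D$. Then $\dim(W\cap E_{t_i})=s+i$, and sparsity gives $t_i-s\ge20i$. The projection of $A'$ to the first $t_i-1$ coordinates has dimension
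$$t_i-\dim(U'\cap E_{t_i})\ge(t_i-s)/2-i-1\ge9i-1.$$
The same lower bound holds for $A$.

The contents of rows in $E_s$ are constant on $A$. So for $A''\in\{A,A'\}$, Fourier inversion gives
$$\frac{|\Omega\cap A''|}{|A''|}=q^{-D}\sum_{w\in\mathrm{span}(w_1,\dots,w_D)}\mathbb E_{b\in A''}\,\omega^{w\cdot(\mathrm{con}(b)-\mathrm{con}(b^\circ))}.$$
The term $w=0$ equals one. Fewer than $q^i$ vectors $w$ have last nonzero coordinate $t_i$. By Lemma 7, the other terms have total modulus at most $\sum_{i\ge1}q^{i+2-(9i-1)/2}\le1/3$. Both ratios therefore lie in $[\frac23q^{-D},\frac43q^{-D}]$, which proves the claim. ∎

**A tree of views.** Consider a learner with $R'$ rounds that makes at most $Q'$ queries on every sequence of answers. A query *hits* if it lies in the written block of its row. We build a tree in which each node carries a sparse view and a transcript of the learner. The root has the view $(0,\{0\},F^T)$ and the empty transcript.

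At a node with view $(s,W,\Omega)$, let the learner's next batch have $B$ queries. A *move* consists of an integer $k\ge0$ and a set $I$ of $k-1$ or $k$ of these queries, whose rows are independent modulo $W+E_{s+1+k}$. Each move produces children as follows.

1. Set $s'=\min(T,s+1+k)$, and let $W'$ be the span of $W$, $E_{s'}$ and the rows of $I$.
2. While sparsity fails at some $t$, take the least such $t$, add $E_t$ to $W'$, and set $s'=t$.
3. Split $\{b\in\Omega:\text{all of }I\text{ hit}\}$ into views with parameters $(s',W')$. Each is a child.
4. In a child's transcript, queries in rows of $W'$ get the answers that its view determines. All other queries get $0$.

Every $b$ has a path in the tree along which it lies in each view and each transcript is truthful. To see this, let $d_k$ be the rank of the rows hit by the batch, modulo $W+E_{s+1+k}$. This rank drops by at most one when $k$ increases by one. So the least $k$ with $d_k\le k$ has $d_k\ge k-1$. Choose $I$ to be a basis among the hits. All rows that are hit then lie in $W'$.

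Consider the potential $\Psi=s+20(\dim W-s)$, which is at least $\dim W$. Step 1 raises it by at most $1+21k$, and step 2 only lowers it. A path that ends with $W=F^T$ therefore has
$$\textstyle\sum k\ge(T-R')/21.\tag{6}$$

On the other hand, Lemma 8 shows that the children of a node satisfy
$$\sum_{\rm children}2^k|\Omega'|\le|\Omega|\sum_j\binom Bj(2^j+2^{j+1})\,2q^{-j}\le6e^{2B/q}|\Omega|.$$
By induction on the depth, the sum of $|\Omega|\,2^{\sum k}e^{-2\sum B/q}$ over the leaves is at most $6^{R'}q^T$. So the fraction of $b$ whose path satisfies (6) is at most
$$6^{R'}e^{2Q'/q}\,2^{-(T-R')/21}.\tag{7}$$

**Conclusion.** Suppose a learner with at most $q/400$ rounds and $q^2/200$ labels has expected error at most $\frac1{16q}$. By Markov's inequality, the hypothesis nearest to its output is $h_b$ with probability at least $1/2$.

Add one round that queries each row $e_t$ at the location given by this guess. If the guess is right, all these queries hit, and the path ends with $W=F^T$. But $R'\le q/200$ and $Q'\le q^2/200+q$, so (7) is $e^{-\Omega(q)}$. This is a contradiction for large $q$. ∎

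### D.3 Proof of Theorem 5

For $b\in\{0,1\}^T$, the *path* of $b$ has one node in each layer $t=1,\dots,T$. That node is named by $t$ and the last $\min(t,n)$ bits of $b_1\cdots b_t$. Each node has mass $\mu$ and at most two successors.

Choose a prime $q\in[T^8,2T^8]$, and add a *code region* $\mathbb F_q^2$ whose points have mass $(T-\frac12)\mu/q$. Let $A_b$ be the graph of the polynomial with coefficient vector $b$. Then $A_b$ has mass $(T-\frac12)\mu$, and two distinct graphs share mass at most $T^2\mu/q$.

Choose $\mu$ so that the total mass is one, and set $\epsilon=\mu/100$. The class consists of $h_0\equiv0$ and, for each $b$, the indicator $h_b$ of the path of $b$ together with $A_b$. Its diameter is at most $4T\mu$.

**Part 1.** If $\mathbb Ef>500T^2\mu$, then $\nu^*\ge400T^2\mu$, and every hypothesis is accurate enough. The learner below returns $h_0$ if it exceeds its budget, so we may assume $\mathbb Ef\le500T^2\mu$.

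To *inspect* a point is to estimate $f$ there within $\frac1{8000T}$ by repeated queries. The learner inspects:

- the entire code region and the first layer;
- the path of every $b$ whose estimate of $\mathbb E[f1_{A_b}]$ is at least $\mu/15$;
- the successors of every inspected node whose estimate is at least $1/3$.

Suppose all estimates are accurate. At most $2000T^2$ nodes have $f\ge1/4$. Fewer than $T^3$ strings have $\mathbb E[f1_{A_b}]\ge\mu/20$, since otherwise inclusion–exclusion gives $\mathbb Ef\ge T^3\mu/20-\mu$. Hence $T^{O(1)}$ points are inspected, and $T^{O(1)}$ labels make all estimates accurate with probability $1-\frac1{4000T}$.

The *gain* of $h$ is $\mathrm{err}(h_0)-\mathrm{err}(h)=\mathbb E[h(2f-1)]$. Among the hypotheses whose positive points are all inspected, including $h_0$, the learner returns the one with the largest estimated gain.

If $h_b$ has an uninspected point, then $\mathbb E[f1_{A_b}]<\mu/10$, and some node on its path has $f<1/2$. Its gain is then at most
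$$(T-1)\mu+\mu/5-(T-\tfrac12)\mu<0.$$
So an optimal hypothesis is among the candidates. Gains are estimated within $\mu/2000$, and failures add at most $\mu/1000$ in expectation. The expected excess error is therefore at most $\mu/500\le\epsilon$.

**Part 2.** Let $f$ be the indicator of the path of a random $b$. Then $h_b$ has error $(T-\frac12)\mu$, and every other hypothesis has error at least $T\mu$. A proper $(1+\frac1{10T},10\epsilon)$-learner has expected excess error at most $\mu/5$. So it outputs $h_b$ with probability at least $3/5$.

Suppose it uses $R\le(T-2)/n$ rounds and $Q$ labels. Simulate round $i$ by answering truthfully in layers up to $in$, and with $0$ elsewhere. The simulated queries of round $i$ depend only on the first $(i-1)n$ bits of $b$. Each query in a deeper layer thus lies on the path with probability $2^{-n}$. The simulated output is independent of the last two bits of $b$. Hence $3/5\le1/4+Q2^{-n}$, and $Q\ge2^n/3$. ∎
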